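\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cba}[1]{\langle #1\rangle}

\title{On the Price of Definiteness in Revision with Belief Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng, Long, Sioutis and Zhou (2025) gave postulates for revising belief algebras that determine a single outcome and include a form of minimal change. We determine how far these two aims are compatible. For one revision over $N$ worlds, we count the prior preferences that are dropped and compare this with the least number that the evidence makes necessary. We assume only that a rule system accepts the evidence and is invariant under permutations of the worlds. If such a system is definite, its worst-case ratio is at least $N\log_3 2-O(\sqrt N\log N)$, even when the evidence is a formula. A new greedy operator has ratio $N\log_3 2+3$ and satisfies the first four of their six postulates, whereas their operator has no finite ratio. We then find how many outcomes a system must leave open in order to do better. For large $N$, this number is $2^{\Theta((N/\rho)\log\rho)}$ for a ratio $\rho$ between $2$ and $0.63N$, and $2^{\Theta(N\log\log(4/\varepsilon))}$ for a ratio $1+\varepsilon$ with $2^{-N}\le\varepsilon\le1$. If only preferences between single worlds are counted, the best definite ratio is exactly $N-1$.
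\end{abstract}

\section{Introduction}

An agent who accepts surprising evidence has to give up some of her beliefs, and she would like to give up few. There is often more than one way to do so. The AGM postulates \citep{agm} and their extension to iterated revision \citep{dp} leave this choice open, so two agents may obey the same rules, start from the same state, receive the same evidence, and end up disagreeing.

\paragraph{Motivation}
\citet{meng25} remove this freedom. They represent states and evidence as \emph{belief algebras}, which are sets of preferences between sets of worlds, and show that six postulates (RA1)--(RA6) determine the outcome of every revision. Postulate (RA5) puts an upper bound on the outcome, and (RA6) asks for minimal change below that bound. The bound can be expensive. We shall see that it may force an agent to drop a constant fraction of her preferences on hearing something she already believes.

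One would therefore like better postulates, which still determine the outcome but drop little more than is necessary. Failing that, one would like postulates that leave only a few outcomes open. We ask what any choice of postulates can achieve in this respect.

\paragraph{Contributions}
We study a single revision over $N$ worlds. We consider rule systems that accept the evidence and are \emph{neutral}, that is, invariant under permutations of the worlds. The \emph{loss} of an outcome is the number of prior preferences missing from it. A system has \emph{ratio} $\rho$ if its losses are always within a factor $\rho$ of the least possible. Its \emph{looseness} is the largest number of outcomes it permits on one input.
\begin{itemize}
\item The best ratio of a definite system is $(\log_3 2+o(1))N$. In the example behind the lower bound, one formula makes every definite system drop \emph{all} nontrivial preferences, although dropping an $O(1/N)$ fraction would suffice (Theorem~\ref{thm:lower}). The upper bound is attained by an explicit operator that satisfies (RA1)--(RA4) and drops nothing when there is no conflict (Theorem~\ref{thm:greedy}).
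\item For large $N$, we determine the least looseness needed for ratio $\rho$, up to a constant factor in the exponent. This covers every $\rho\ge1$ outside a window of width $O(\sqrt N\log N)$ at $N\log_3 2$ (Theorem~\ref{thm:main}). In particular, every constant ratio requires exponentially many outcomes.
\item The effect persists when only preferences between single worlds are counted. The best definite ratio is then $N-1$, and constant ratios again require exponentially many outcomes. We also give upper bounds for all weightings of preferences by size (Theorem~\ref{thm:weights}).
\end{itemize}

\paragraph{Organization}
Sections~2 and~3 review earlier work and fix notation. Section~4 develops the notions of loss and looseness. Section~5 treats definite systems and Section~6 arbitrary ones. Section~7 turns to other measures of loss and to the limits of our results, and Section~8 concludes.

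\section{Related Work}

Belief algebras are due to \citet{meng15}. The uniqueness theorem of \citet{meng25} extends that of \citet{benferhat} for total preorders. The algebras are closely related to convex geometries and antimatroids; see \citet{marti} and \citet{yhm}. Our Lemma~\ref{lem:top} is standard in those settings, and the peeling procedure it describes also underlies System~Z \citep{pearl}.

A qualitative conflict between avoiding choices and retaining information goes back to the contrast between full meet and maxichoice operations \citep{am82}. Measuring change by counting is familiar from \citet{dalal}. \citet{cb20} obtain a unique revision of a total preorder by a conditional by minimizing the Kemeny distance under constraints, and \citet{hw} study minimal change for preference orders. A neutrality postulate for iterated revision appears in \citet{cb19}. In social choice, symmetry is a well-known obstacle to single-valued rules \citep{bg,os}.

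The closest quantitative result that we know is the ``cost of symmetry'' theorem of \citet{kl}, developed further by \citet{kt23,kt26}. It says that if a family of sets of size at most $k$ is invariant under a group and has a hitting set of size $t$, then it has an invariant hitting set of size at most $kt$. A minimal inconsistent set of preferences has at most $N$ members, so their theorem already yields a definite ratio of $N$ for our loss. The definite case of Theorem~\ref{thm:weights} is essentially their averaging argument. Our contributions are the sharp constant $\log_3 2$, the explicit operator, and the trade-off for systems with several outcomes.

\section{Preliminaries}

Let $W$ be a set of $N\ge2$ worlds. In a propositional language $N$ is a power of two, but we do not need this. Logarithms are to base $2$ unless marked otherwise, and $\alpha=\log_3 2=0.6309\ldots$

\subsection{Belief Algebras}

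Let $R_W$ be the set of pairs $(U,V)$ of disjoint subsets of $W$. A pair expresses the preference ``$U$ is more plausible than $V$''. It lies \emph{inside} $S$ if $U\cup V\subseteq S$.

\begin{definition}[\citealp{meng15}]
A set $G\subseteq R_W$ is a \emph{belief algebra} if:
\begin{itemize}
\item[(A1)] $(U,\emptyset)\in G$ iff $U\ne\emptyset$.
\item[(A2)] If $(U,V)\in G$, then $(V,U)\notin G$.
\item[(A3)] If $(U,V)\in G$, $U'\supseteq U$, $V'\subseteq V$ and $U'\cap V'=\emptyset$, then $(U',V')\in G$.
\item[(A4)] If $(U_1,V_1),(U_2,V_2)\in G$ and $U_1\cup V_1=U_2\cup V_2$, then $(U_1\cap U_2,V_1\cup V_2)\in G$.
\end{itemize}
\end{definition}

By (A1) and (A2), the first component of a pair in $G$ is nonempty. The pairs required by (A1) are called \emph{trivial} and form the algebra $\Tr(W)$. The closure of $\Omega\cup\Tr(W)$ under (A3) and (A4) is written $\Gen(\Omega)$. A formula whose set of models is $X\ne\emptyset$ is represented by $\Gen(\{(X,W\setminus X)\})$.

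Let $\Delta=(O_1,\dots,O_k)$ be an ordered partition of $W$ into nonempty \emph{levels}. Its \emph{tails} are the sets $S_i=O_i\cup\dots\cup O_k$. The \emph{complete belief algebra} (CBA) $\cba\Delta$ consists of the pairs $(U,V)\ne(\emptyset,\emptyset)$ such that the first level meeting $U\cup V$ misses $V$. We regard a linear order as a partition into singletons.

For nonempty $S\subseteq W$, put
\[
\tp_G(S)=\{x\in S\mid (S\setminus\{x\},\{x\})\notin G\}.
\]

\begin{lemma}\label{lem:top}
Let $G$ be a belief algebra, let $S\ne\emptyset$, and let $T=\tp_G(S)$.
\begin{enumerate}
\item[(1)] If $(U,V)\in G$ lies inside $S$, then $V\cap T=\emptyset$.
\item[(2)] $(T,S\setminus T)\in G$. In particular, $T\ne\emptyset$.
\item[(3)] If $x\in T$ and $x\in S'\subseteq S$, then $x\in\tp_G(S')$.
\item[(4)] $G\subseteq\cba\Delta$ iff $O_i\subseteq\tp_G(S_i)$ for all $i$. Hence $G\subseteq\cba L$ for some linear order $L$.
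\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from (A3), and (3) follows from (1). For (2), start with $(S,\emptyset)$ and use (A4) to combine it with $(S\setminus\{x\},\{x\})$ for each $x\in S\setminus T$.

For (4), suppose that $O_i\subseteq\tp_G(S_i)$ for all $i$. Let $(U,V)\in G$, and let $O_i$ be the first level meeting $U\cup V$. The pair lies inside $S_i$, so $O_i$ misses $V$ by (1). Conversely, if $x\in O_i\setminus\tp_G(S_i)$, then $(S_i\setminus\{x\},\{x\})$ belongs to $G$ but not to $\cba\Delta$. The order $L$ is built one world at a time using (2).
\end{proof}

The \emph{backbone} of $G$ is the partition with $O_i=\tp_G(S_i)$ for all $i$, and $\Com(G)$ is its CBA. We write $G\le G'$ if $G\subseteq G'$ and the backbones coincide.

\subsection{Revision Postulates}

An \emph{instance} is a pair of belief algebras, the prior $P$ and the evidence $E$. \citet{meng25} impose the following conditions on an operator $\bullet$ that maps instances to belief algebras.
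\begin{itemize}
\item[(RA1)] $E\subseteq P\bullet E$.
\item[(RA2)] $P\bullet E=\Gen(\Omega)$ for some $\Omega\subseteq P\cup E$.
\item[(RA3)] If $P$ and $E$ are CBAs, so is $P\bullet E$.
\item[(RA4)] If $P$ and $E$ are CBAs and $x,y$ share a level of $E$, then $(\{x\},\{y\})$ belongs to $P\bullet E$ iff it belongs to $P$.
\item[(RA5)] $P\le P'$ and $E\le E'$ imply $P\bullet E\subseteq P'\bullet E'$.
\item[(RA6)] No $\Omega\subseteq P\cup E$ satisfies $P\bullet E\subsetneq\Gen(\Omega)\subseteq\Com(P)\bullet\Com(E)$.
\end{itemize}
We use three facts from the extended version of their paper.
\begin{itemize}
\item[(F1)] If $\Omega$ is a subset of a belief algebra $G$, then $\Gen(\Omega)$ is a belief algebra contained in $G$ (their Corollary~2).
\item[(F2)] A CBA is generated by its pairs of singletons (their Corollary~1).
\item[(F3)] Under (RA1)--(RA5), $P\bullet E$ is contained in the CBA that orders the worlds by the backbone of $E$ and breaks ties by the backbone of $P$ (their Corollary~3 and Proposition~2).
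\end{itemize}

\section{Exploring Loss and Looseness}

\begin{definition}
An \emph{outcome} of an instance $(P,E)$ is a belief algebra $G\supseteq E$. Its \emph{loss} is $\ell(G)=|P\setminus G|$. The least loss of an outcome is denoted by $\opt$.
\end{definition}

\begin{definition}
A \emph{rule system} $\mathcal R$ assigns to each instance on $W$ a nonempty set of \emph{permitted} outcomes.
\begin{itemize}
\item It is \emph{neutral} if $\mathcal R(\pi P,\pi E)=\pi\mathcal R(P,E)$ for all instances and all permutations $\pi$ of $W$.
\item It has \emph{ratio} $\rho$ if, on every instance, each permitted outcome has loss at most $\rho\cdot\opt$.
\item Its \emph{looseness} is $\max_{P,E}|\mathcal R(P,E)|$. It is \emph{definite} if its looseness is $1$.
\end{itemize}
For $\rho\ge1$, let $K_N(\rho)$ be the least looseness of a neutral system with ratio $\rho$.
\end{definition}

Any satisfiable set of postulates that includes (RA1) gives a rule system: permit the values of all operators that satisfy it. This system is neutral whenever the postulates treat the worlds as an unstructured set, as (RA1)--(RA6) do. The postulates may relate any number of revisions. We first examine the ratio of the existing ones.

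\begin{proposition}\label{prop:old}
For $N\ge5$, there are instances with $\opt=0$ and with $\opt=1$ on which every operator satisfying (RA1)--(RA5) has loss at least $3^{N-3}$. In the first of them, $E\subseteq P$.
\end{proposition}
\begin{proof}
Let $P$ be the CBA of the linear order $\omega_1,\dots,\omega_N$. In the first instance, $E$ is generated by $(\{\omega_1\},\{\omega_2\})$. In the second, we add the generator $(\{\omega_N\},\{\omega_{N-1}\})$. Its reverse must be dropped, and exchanging the last two worlds drops nothing else, so $\opt=1$.

The backbone of $E$ has two levels, the second being $\{\omega_2\}$ or $\{\omega_2,\omega_{N-1}\}$. In both cases the order in (F3) begins with $\omega_1,\omega_3$. Hence the $3^{N-3}$ pairs with $\omega_1\notin U\cup V$, $\omega_2\in U$ and $\omega_3\in V$, all of which belong to $P$, are dropped.
\end{proof}

To compute losses in general, fix an instance. For $O\subseteq S\subseteq W$, let
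\[
c(S,O)=|\{(U,V)\in P\mid U\cup V\subseteq S,\ V\cap O\ne\emptyset\}|,
\]
and write $c(S,x)$ for $c(S,\{x\})$. Call $\Delta$ \emph{admissible} if $E\subseteq\cba\Delta$, and in that case put
\[
G_\Delta=\Gen\bigl((P\cap\cba\Delta)\cup E\bigr).
\]
This is the formula of \citet{meng25}, with $\cba\Delta$ in place of their upper bound.

\begin{lemma}\label{lem:cost}
The following hold for every instance.
\begin{enumerate}
\item[(1)] If $\Delta$ is admissible, then $G_\Delta$ is an outcome and $\ell(G_\Delta)=\ell(\cba\Delta)=\sum_i c(S_i,O_i)$.
\item[(2)] Some admissible linear order $L$ is \emph{optimal}, that is, $\ell(\cba L)=\opt$.
\item[(3)] If $x\in S'\subseteq S$, then $c(S,x)\ge2^{|S\setminus S'|}\,c(S',x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By (F1), $G_\Delta$ is an outcome with $P\cap G_\Delta=P\cap\cba\Delta$. A pair $(U,V)\in P$ is missing from $\cba\Delta$ iff, for some $i$, it lies inside $S_i$ and $V$ meets $O_i$. There is at most one such $i$.

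(2) Apply Lemma~\ref{lem:top}(4) to an outcome of least loss.

(3) By (A3), any subset of $S\setminus S'$ can be added to the first component of a pair counted by $c(S',x)$.
\end{proof}

A \emph{symmetry} of an instance is a permutation of $W$ that fixes both $P$ and $E$. Our lower bounds rest on the next notion.

\begin{definition}
An instance is \emph{$(\rho,k)$-ambiguous} if every outcome of loss at most $\rho\cdot\opt$ has at least $k$ distinct images under the symmetries of the instance.
\end{definition}

A neutral system that permits an outcome also permits all these images. Thus a $(\rho,k)$-ambiguous instance on $N$ worlds shows that $K_N(\rho)\ge k$.

\section{Special Case: Definite Rule Systems}

\subsection{A Lower Bound}

We construct an instance in which one of many interchangeable worlds has to be promoted, and different promotions destroy almost disjoint sets of preferences.

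Let $\gamma=\log(3/2)$. For an integer $r\ge2$, put
\[
b_r=\lceil\gamma(r+3)/2+4\log(2r)\rceil,\qquad g_r=r^2+2rb_r=r^2\log3+O(r\log r).
\]
Suppose that $b\ge b_r$ and $N\ge r^2+2rb$. Identify $r^2$ of the worlds with the grid $X=\{1,\dots,r\}^2$. Outside $X$, choose disjoint sets $A_1,\dots,A_r,B_1,\dots,B_r$ of $b$ worlds each. The \emph{grid instance} is
\begin{align*}
P&=\{(U,V)\in R_W\mid U\ne\emptyset,\ V\subseteq X,\ A_i\cup B_j\subseteq U\text{ for all }(i,j)\in V\},\\
E&=\Tr(W)\cup\{(U,V)\in R_W\mid X\subseteq U\}.
\end{align*}
Here $E$ is the algebra of a formula with models $X$. The set $P$ clearly satisfies (A1) and (A3). It satisfies (A2) because $V\ne\emptyset$ forces $U\not\subseteq X$. It satisfies (A4) because two of its pairs with the same union have the same worlds outside $X$ in their first components. Permuting the rows together with the sets $A_i$, or the columns together with the sets $B_j$, is a symmetry.

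\begin{lemma}\label{lem:grid}
Let $G$ be an outcome of the grid instance. If $\tp_G(W)=X$, then $G$ contains no nontrivial pair of $P$, and $\ell(G)>(r^2-r)\opt$. Otherwise $G$ has at least $r$ images under symmetries. In particular, the instance is $(r^2-r,r)$-ambiguous.
\end{lemma}
\begin{proof}
A nonempty set $V\subseteq X$ that meets $p$ rows and $q$ columns is the second component of exactly $2^{N-|V|-b(p+q)}$ pairs of $P$. For a singleton this number is $c_0=2^{N-1-2b}$.

We show that larger sets contribute little. If $|V|\ge2$, then $s=p+q$ lies between $3$ and $2r$. For given $s$ there are at most $(2r)^s$ choices of rows and columns. The sum of $2^{-|V|}$ over all subsets of a $p\times q$ rectangle is $(3/2)^{pq}\le2^{\gamma s^2/4}$. Moreover $s\le3(s-2)$ and $s^2\le(2r+6)(s-2)$. So the number of pairs of $P$ with $|V|\ge2$ is at most
\begin{align*}
2c_0\sum_{s=3}^{2r}(2r)^s\,2^{\gamma s^2/4-b(s-2)}
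&\le2c_0\sum_{s\ge3}\bigl((2r)^3\,2^{\gamma(r+3)/2-b}\bigr)^{s-2}\\
&\le2c_0\sum_{j\ge1}(2r)^{-j}=\frac{2c_0}{2r-1}.
\end{align*}
Now list one world $x\in X$, then $W\setminus X$, and then the rest of $X$. This order is admissible, and only its first position contributes to the loss. Therefore
\[
\opt\le c(W,x)\le\frac{2r+1}{2r-1}\,c_0<\frac r{r-1}\,c_0 .
\]

Since $E\subseteq G$, the set $Y=\tp_G(W)$ is a nonempty subset of $X$. If $Y=X$, Lemma~\ref{lem:top}(1) excludes every nontrivial pair of $P$ from $G$. Then $\ell(G)\ge r^2c_0>(r^2-r)\opt$.

If $Y\ne X$, the $0/1$ matrix of $Y$ is not constant, so it has two different rows or two different columns. A list of $r$ items that are not all equal has at least $r$ rearrangements. Thus $Y$, and with it $G$, has at least $r$ images.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $\kappa$ such that, for large $N$ and $1\le\rho\le\alpha N-\kappa\sqrt N\log N$, we have $K_N(\rho)=\Omega(\sqrt N)$. In particular, no definite neutral system has ratio $\rho$. This holds even if the evidence is restricted to formulas.
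\end{theorem}
\begin{proof}
Take the largest $r$ with $g_r\le N$. Since $\alpha=1/\log3$, we have $r^2-r\ge\alpha N-O(\sqrt N\log N)$. Apply Lemma~\ref{lem:grid} with $b=b_r$.
\end{proof}

\begin{remark}\label{rem:flip}
A linear lower bound needs much less than neutrality. Take $2a+2$ propositional variables, where $a\ge6$, and let $r=b=2^a$, so that $b\ge b_r$. Two of the variables divide $W$ into four copies of $\{0,1\}^a\times\{0,1\}^a$. Let $X$ be the first copy, the $A_i$ the rows of the second, and the $B_j$ the columns of the third. Negating any of the other $2a$ variables is a symmetry, and these symmetries act transitively on $X$. Hence any operator that satisfies (RA1) and commutes with the negation of variables returns an outcome with $\tp_G(W)=X$. Its loss exceeds $(N/4-\sqrt N/2)\opt$. This also covers operators defined through the Hamming distance.
\end{remark}

\subsection{A Matching Algorithm}

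Algorithm~\ref{alg} peels off levels, as in the construction of a backbone. Among the worlds that the evidence allows next, it takes all those that lie on the losing side of the fewest remaining preferences. It never breaks a tie, so it defines a definite neutral system.

\begin{algorithm}[ht]
\caption{Greedy definite revision.}\label{alg}
\KwIn{A prior $P$ and evidence $E$.}
\KwOut{The belief algebra $P\star E$.}
$S\leftarrow W$; $\Delta\leftarrow$ the empty list\;
\While{$S\ne\emptyset$}{
$O\leftarrow$ the set of all minimizers of $c(S,x)$ over $x\in\tp_E(S)$\;
append $O$ to $\Delta$; $S\leftarrow S\setminus O$\;}
\Return{$G_\Delta$}
\end{algorithm}

\begin{example}
Consider the running example of \citet{meng25}. The prior has the levels $\{\omega_1,\omega_2\}$ and $\{\omega_3,\omega_4\}$, and the evidence is a formula with models $\omega_1,\omega_4$. We have $c(W,\omega_1)=0$ and $c(W,\omega_4)=9$, so the first level is $\{\omega_1\}$. The next levels are $\{\omega_2\}$ and $\{\omega_3,\omega_4\}$, and nothing is dropped. Their operator drops $(\{\omega_2\},\{\omega_4\})$.
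\end{example}

The next lemma bounds the cost of keeping a tie. When a tie involves substantially more than $\alpha N$ worlds, the preferences that they destroy must overlap.

\begin{lemma}\label{lem:tie}
Let $F=\alpha N+2$. If $O\subseteq S$ and $c(S,x)=m$ for all $x\in O$, then $c(S,O)\le\min(|O|,F)\,m$.
\end{lemma}
\begin{proof}
Put $n=|O|$. The bound $nm$ is clear, so assume that $n>F$ and $m>0$. Let $T=\tp_P(S)$ and $d=|S\setminus T|$. By Lemma~\ref{lem:top}(1), every pair of $P$ inside $S$ has $V\cap T=\emptyset$, and so $O\subseteq S\setminus T$. By Lemma~\ref{lem:top}(2) and (A3), every pair inside $S$ with $T\subseteq U$ belongs to $P$. Hence $m\ge3^{d-1}$.

Let $z$ be the number of pairs of $P$ inside $S$ with $|V\cap O|=1$. Once the world in $V\cap O$ is chosen, every other world of $O\cup T$ has two possible positions, and every remaining world of $S$ has at most three. Since $3^n>9\cdot2^N$, we obtain
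\[
z\le n\,2^{n-1+|T|}\,3^{d-n}\le nm\,2^{N-1}\,3^{1-n}\le nm/6 .
\]
Summing $|V\cap O|$ over the pairs of $P$ inside $S$ gives $nm\ge2c(S,O)-z$. Therefore $c(S,O)\le\frac7{12}Nm\le Fm$, because $\frac7{12}<\alpha$.
\end{proof}

\begin{theorem}\label{thm:greedy}
The operator $\star$ has ratio $\alpha N+3$ and satisfies (RA1)--(RA4). If some belief algebra contains $P\cup E$, then $P\star E=\Gen(P\cup E)$.
\end{theorem}
\begin{proof}
The partition $\Delta$ is admissible by Lemma~\ref{lem:top}(4), so (RA1) and (RA2) hold.

To bound the loss, fix an optimal order $L$, and let $T_y$ be its tail beginning at $y$. Then $\opt=\sum_y c(T_y,y)$. Assign round $i$ of the algorithm to the world $y$ of $S_i$ that comes first in $L$. As $S_i\subseteq T_y$, Lemma~\ref{lem:top}(3) gives $y\in\tp_E(S_i)$. The greedy choice and Lemma~\ref{lem:tie} now give
\[
c(S_i,O_i)\le\min(|O_i|,F)\,c(S_i,y).
\]
The rounds assigned to a given $y$ are consecutive, say $p,\dots,q$. We show by downward induction that
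\begin{equation}\label{eq:charge}
\sum_{j=i}^q c(S_j,O_j)\le(F+1)\,c(S_i,y)\qquad(p\le i\le q).
\end{equation}
The case $i=q$ has just been proved. For $i<q$, put $n=|O_i|$. By the induction hypothesis and Lemma~\ref{lem:cost}(3), it suffices to check that
\[
\min(n,F)+2^{-n}(F+1)\le F+1 .
\]
This holds for real $n\ge F$ because $2^F\ge F+1$. It also holds at $n=0$, and hence on $[0,F]$ by convexity. Taking $i=p$ in \eqref{eq:charge}, using $c(S_p,y)\le c(T_y,y)$ and summing over $y$ yields $\ell(P\star E)\le(F+1)\opt$.

If some belief algebra contains $P\cup E$, then $\opt=0$. Thus $P\subseteq\cba\Delta$ and $P\star E=\Gen(P\cup E)$.

Finally, let $P$ and $E$ be CBAs. Then $\tp_E(S)$ is the intersection of $S$ with the first level of $E$ that meets it. Let $x,y\in S$. If they share a level of $P$, exchanging them shows that $c(S,x)=c(S,y)$. Suppose instead that $x$ is in an earlier level of $P$ than $y$. A pair counted by $c(S,x)$ has a world $u\in U$ that is earlier than all of $V$, and hence earlier than $x$ and $y$. Exchanging $x$ and $y$ therefore turns it into a pair counted by $c(S,y)$. This map is injective and misses $(\{x\},\{y\})$, so $c(S,x)<c(S,y)$.

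It follows that $\Delta$ orders the worlds by $E$ and breaks ties by $P$. Each pair of singletons in $\cba\Delta$ lies in $E$ or in $P$, so $G_\Delta=\cba\Delta$ by (F2). This proves (RA3) and (RA4).
\end{proof}

\section{Rule Systems with Several Outcomes}

We now allow a system to leave some ties to the agent. In this section we write $\rho=1+\lambda$.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
We have $K_N(1)\le N!$, and
\[
\log K_N(1+\lambda)\le
\begin{cases}
4N\log\bigl(4+\log(4/\lambda)\bigr)&\text{if }0<\lambda\le4,\\
2N(1+\log\lambda)/\lambda&\text{if }\lambda\ge4.
\end{cases}
\]
\end{theorem}
\begin{proof}
For $\lambda=0$, permit $G_L$ for every optimal order $L$. Now let $\lambda>0$.

\emph{Optimal moves.} Call a linear order of $S\subseteq W$ admissible if the first world $x$ of each of its tails $T$ lies in $\tp_E(T)$. Its cost is the sum of the corresponding numbers $c(T,x)$. Let $\opt(S)$ be the least cost, so that $\opt(W)=\opt$ and $\opt(\emptyset)=0$. Deleting worlds from an order preserves admissibility, by Lemma~\ref{lem:top}(3), and does not increase the cost. Hence $\opt(S)$ is monotone in $S$.

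Among the worlds that begin a cheapest admissible order of $S$, let $M(S)$ consist of those minimizing $c(S,x)$, and let $m(S)$ be this minimum. For every nonempty $O\subseteq M(S)$, monotonicity gives
\begin{equation}\label{eq:dp}
m(S)+\opt(S\setminus O)\le\opt(S).
\end{equation}

\emph{The system.} Start with $S=W$, and give every world $x$ a credit $\tau(x)=0$. In each round, put $M=M(S)$ and $m=m(S)$, and remove from $S$ a level $O$ given by the first applicable rule.
\begin{enumerate}
\item[(i)] If some $x\in M$ has $\tau(x)\ge m$, let $O$ consist of all such $x$.
\item[(ii)] If $|M|\le\rho$, let $O=M$.
\item[(iii)] Otherwise, add $\lambda m/|M|$ to the credit of each world in $M$, and let $O=\{x\}$ for an arbitrary $x\in M$.
\end{enumerate}
Every run produces an admissible partition $\Delta$, and we permit all the resulting outcomes $G_\Delta$. A permutation of $W$ maps the runs on an instance onto the runs on its image, so the system is neutral.

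\emph{The ratio.} A round contributes at most $|O|m$ to the loss. Rounds of type (i) are paid for by the credits of the worlds they remove. A round of type (ii) costs at most $\rho m$. A round of type (iii) costs $m$ and issues $\lambda m$ in credit. The loss is therefore at most $\rho\sum_i m(S_i)$, which is at most $\rho\cdot\opt$ by \eqref{eq:dp}.

\emph{The looseness.} For a run, let $\Lambda$ be the sum of $\log|M|$ over its rounds of type (iii). If all choices are made uniformly at random, the run has probability $2^{-\Lambda}$. So any bound on $\Lambda$ that holds for all runs also bounds the logarithm of the number of runs. Put $\varphi(z)=(\log z)/z$, and split the term $\log|M|$ by charging $\varphi(|M|)$ to each world in $M$.

Fix a world $x$. Number the rounds of type (iii) with $x\in M$ backwards as $s=0,1,\dots$, and let $n_s$ and $m_s$ be their values of $|M|$ and $m$. Lemma~\ref{lem:cost}(3) gives $m_s\ge2^sm_0$. Rule (i) did not apply in round $0$, so $m_0>0$ and $\lambda m_s/n_s<m_0$ for $s\ge1$. Also $n_0>\rho>\lambda$. Consequently
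\begin{equation}\label{eq:sizes}
n_s>\lambda2^s\qquad\text{for all }s.
\end{equation}
The function $\varphi$ decreases on $[4,\infty)$, and $\sum_{s\ge0}\varphi(z2^s)=2(1+\log z)/z$. If $\lambda\ge4$, each world is thus charged at most $2(1+\log\lambda)/\lambda$, as required.

If $\lambda\le4$, put $D=4+\log(4/\lambda)$. There are at most $N$ rounds, so those with $|M|<D$ contribute at most $N\log D$ to $\Lambda$. Consider the charges to $x$ from rounds with $n_s\ge D$. At most $1+\log(D/\lambda)\le2D$ indices satisfy $\lambda2^s<D$, and they contribute at most $2D\varphi(D)=2\log D$. By \eqref{eq:sizes}, the other indices contribute at most $2(1+\log D)/D\le\log D$. Altogether $\Lambda\le4N\log D$.
\end{proof}

\subsection{Lower Bounds}

To force many choices, we combine copies of an ambiguous instance. Losses in different copies are multiplied by exponentially different factors, so we use spare worlds to balance them.

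\begin{lemma}\label{lem:amp}
Suppose that some instance on $g$ worlds is $(1+4\lambda,k)$-ambiguous, where $\lambda>0$ and $k\ge1$. Let $t=\lfloor N/(3g)\rfloor\ge1$. Then some instance on $N$ worlds is $(1+\lambda,k^{t/2})$-ambiguous.
\end{lemma}
\begin{proof}
Divide $W$ into \emph{blocks} $W_1,\dots,W_t,Z$, in this order, with $|W_j|=g$ and $|Z|\ge2gt$. Put a copy $(P_j,E_j)$ of the given instance on each $W_j$, and let $\ell_*$ be its least loss. Let $a=|P_1|+1\le3^g$, and choose sets
\[
Z\supseteq Z_1\supseteq\dots\supseteq Z_t,\qquad|Z_j|=\lceil(t-j)\log a\rceil .
\]
The \emph{trace} of $(U,V)$ on a block $B$ is $(U\cap B,V\cap B)$. The \emph{first block} of a pair is the first one meeting $U\cup V$.
\begin{itemize}
\item Let $E$ consist of the pairs whose trace on their first block lies in $E_j$, if that block is $W_j$, or in $\Tr(Z)$, if it is $Z$.
\item Let $P$ consist of the pairs $(U,V)$ with $U\ne\emptyset$ and $V\cap Z=\emptyset$ such that, whenever $V$ meets $W_j$, the trace on $W_j$ lies in $P_j$ and $Z_j\subseteq U$.
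\end{itemize}

Both sets satisfy (A1). For $E$, pairs with the same union have the same first block, which gives (A2) and (A4). An application of (A3) either keeps the first block or replaces it by an earlier one that misses $V'$, and in both cases it stays in $E$.

For $P$, (A3) is immediate. If $(U,V)\in P$ and $V$ meets $W_j$, then so does $U$, and (A2) follows from (A2) for $P_j$. In (A4), if $V_1\cup V_2$ meets $W_j$, then both traces on $W_j$ lie in $P_j$ and $Z_j\subseteq U_1\cap U_2$. So (A4) follows from (A4) for the $P_j$. Thus $(P,E)$ is an instance. Symmetries of the copies can be applied independently, and they preserve $P$ and $E$.

Fix a nontrivial pair of $P_j$. We count the pairs of $P$ that have first block $W_j$ and this trace on it. On each later block $W_i$, the trace is any member of $P_i\cup\{(\emptyset,\emptyset)\}$. The set $U\cap Z$ is any superset of $Z_j$ in $Z$. The count is therefore
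\[
\mu_j=a^{t-j}\,2^{|Z|-|Z_j|},\qquad 2^{|Z|-1}<\mu_j\le2^{|Z|}.
\]
Concatenating optimal orders of the copies, followed by $Z$, gives an admissible order of loss $\ell_*\sum_j\mu_j$. Hence $\opt\le\ell_*\sum_j\mu_j$.

Now let $G$ be an outcome. Its restriction $G_j=G\cap R_{W_j}$ is an outcome of $(P_j,E_j)$, with some loss $\ell_j\ge\ell_*$. If $(U,V)\in G$ has first block $W_j$, then its trace lies in $G_j$. Indeed, with $S=U\cup V$, we have $(S\cap W_j,S\setminus W_j)\in E\subseteq G$; combine this pair with $(U,V)$ by (A4), and apply (A3). It follows that $\ell(G)\ge\sum_j\mu_j\ell_j$.

Suppose that $\ell(G)\le(1+\lambda)\opt$. Then $\sum_j\mu_j(\ell_j-\ell_*)\le\lambda\ell_*\sum_j\mu_j$, and so $\sum_j(\ell_j-\ell_*)\le2\lambda\ell_*t$. Hence at least $t/2$ indices satisfy $\ell_j\le(1+4\lambda)\ell_*$. For each of them $G_j$ has at least $k$ images, so $G$ has at least $k^{t/2}$ images.
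\end{proof}

For ratios close to $1$ we need a second example, in which minimal change forces the agent to choose an entire ranking.

\begin{lemma}\label{lem:sort}
For every $h\ge1$, some instance on $2h$ worlds is $(1+9^{-h},h!)$-ambiguous.
\end{lemma}
\begin{proof}
Let the worlds be $X=\{x_1,\dots,x_h\}$ and $Y=\{y_1,\dots,y_h\}$. Let $P=\cba{Y,X}$, and let $E$ be generated by the pairs $(\{x_i\},\{y_i\})$. By (F1), $E$ is a belief algebra, and a linear order is admissible iff each $x_i$ precedes $y_i$. Every permutation of the indices is a symmetry.

For worlds in $S$, we have $c(S,y_i)=0$ and $c(S,x_i)=(2^{|S\cap Y|}-1)\,3^{|S\cap X|-1}$. Every tail $S$ of an admissible order satisfies $|S\cap Y|\ge|S\cap X|$. The loss of such an order is therefore at least $\sum_{j=1}^h(2^j-1)3^{j-1}$, with equality exactly for the orders
\[
x_{\pi(1)},y_{\pi(1)},\dots,x_{\pi(h)},y_{\pi(h)},
\]
where $\pi$ is a permutation.

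As $\opt<9^h$, an outcome $G$ of loss at most $(1+9^{-h})\opt$ has loss exactly $\opt$. Choose a linear order $L$ with $G\subseteq\cba L$. Then $L$ is optimal and $P\cap G=P\cap\cba L$. So $(\{y_i\},\{x_j\})\in G$ iff $i$ precedes $j$ in the list $\pi(1),\dots,\pi(h)$. Thus $G$ determines $\pi$, and it has $h!$ images.
\end{proof}

These bounds combine into the full trade-off.

\begin{theorem}\label{thm:main}
Let $\kappa$ be as in Theorem~\ref{thm:lower}. For all sufficiently large $N$, with absolute implied constants,
\[
\log K_N(\rho)=
\begin{cases}
\Theta(N\log N)&\text{if }1\le\rho\le1+2^{-N},\\
\Theta\bigl(N\log\log\frac4{\rho-1}\bigr)&\text{if }1+2^{-N}\le\rho\le2,\\
\Theta\bigl(\frac N\rho\log\rho\bigr)&\text{if }2\le\rho\le\alpha N-\kappa\sqrt N\log N,\\
0&\text{if }\rho\ge\alpha N+3.
\end{cases}
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:greedy} and~\ref{thm:upper}, since $K_N$ is nonincreasing. It remains to prove the lower bounds.

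In the third range, take $r=\lceil2\sqrt\rho\,\rceil+1$. Then $r^2-r\ge4\rho\ge1+4\lambda$ and $g_r=O(\rho)$. If $3g_r\le N$, Lemmas~\ref{lem:grid} and~\ref{lem:amp} give
\[
\log K_N(\rho)\ge\tfrac12\lfloor N/(3g_r)\rfloor\log r=\Omega\bigl((N/\rho)\log\rho\bigr).
\]
Otherwise $N/\rho=O(1)$, and the bound $\log K_N(\rho)=\Omega(\log N)$ from Theorem~\ref{thm:lower} suffices.

In the second range, if $\lambda\ge1/324$, use $K_N(\rho)\ge K_N(2)=2^{\Omega(N)}$. If $2^{-N}\le\lambda<1/324$, take
\[
h=\min\bigl(\lfloor\log_9(1/(4\lambda))\rfloor,\ \lfloor N/6\rfloor\bigr).
\]
Then $h\ge2$, $h=\Omega(\log(4/\lambda))$ and $4\lambda\le9^{-h}$. Lemmas~\ref{lem:amp} and~\ref{lem:sort} give
\[
\log K_N(\rho)\ge\tfrac12\lfloor N/(6h)\rfloor\log(h!)=\Omega(N\log h)=\Omega\bigl(N\log\log(4/\lambda)\bigr).
\]
In the first range, use $K_N(\rho)\ge K_N(1+2^{-N})$.
\end{proof}

\section{Other Measures of Loss and Discussion}

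\subsection{Weighted Preferences}

Counting all pairs is the numerical counterpart of the inclusion order used in (RA6), but one may value some pairs more than others. A \emph{weighting} gives each pair $(U,V)$ a nonnegative weight that depends only on $|U|$ and $|V|$. In this subsection, the loss of $G$ is the total weight of $P\setminus G$, and optimality and ratios refer to this loss. As before, an optimal linear order exists, and $G_\Delta$ has the same loss as $\cba\Delta$. The \emph{pairwise} weighting gives weight $1$ to pairs of singletons and $0$ to all other pairs, in the spirit of the Kemeny distance.

\begin{theorem}\label{thm:weights}
Let $\rho>1$.
\begin{enumerate}
\item[(1)] For every weighting, some neutral system has ratio $\rho$ and looseness at most $N^{N/(\rho-1)}$, and some definite neutral system has ratio $N-1$.
\item[(2)] For the pairwise weighting, every neutral system with ratio $\rho$ has looseness at least $d^{\lfloor N/(d+1)\rfloor/2}$, where $d=\lceil2\rho\rceil$. No definite neutral system has a ratio below $N-1$.
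\end{enumerate}
\end{theorem}
\begin{proof}
(1) We describe each outcome by a short list of revealed worlds, a way of counting familiar from \citet{kw}. Put $\lambda=\rho-1$. Start with $S=W$, with the set $\mathcal L$ of all optimal orders, and with $\eta(x)=0$ for every world $x$. In each round, let $p(x)$ be the proportion of orders in $\mathcal L$ in which $x$ is the first world of $S$.
\begin{itemize}
\item If $\{x\in S\mid\eta(x)+p(x)\ge1/\lambda\}$ is nonempty, it is the next level. Call this a \emph{forced} round.
\item Otherwise, add $p$ to $\eta$ and choose any $x$ with $p(x)>0$. The next level is $\{x\}$, and we keep in $\mathcal L$ only the orders in which $x$ is the first world of $S$. Call this a \emph{choice} round.
\end{itemize}
The level is then removed from $S$.

We always have $\eta(x)<1/\lambda$. Thus every removed world has $p(x)>0$, and it lies in $\tp_E(S)$ by Lemma~\ref{lem:top}(3). So the resulting partition $\Delta$ is admissible. Each choice round adds $1$ to $\sum_{x\in W}\eta(x)$. Hence there are fewer than $N/\lambda$ choice rounds and at most $N^{N/\lambda}$ runs.

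We show that some run has small loss. Draw an optimal order $L$ uniformly at random, and in each choice round choose the world of $S$ that comes first in $L$. Given the earlier rounds, $L$ is uniform on the current set $\mathcal L$. Fix $(U,V)\in P$, and let $q$ be the probability that $(U,V)\notin\cba L$. Call a round \emph{live} if $U\cup V\subseteq S$ at its start. Call it \emph{counted} if it is live and is either a choice round or a forced round whose level meets $U\cup V$. Whether a round is counted is determined by the earlier rounds. Let $H$ be the sum of $p(V)=\sum_{x\in V}p(x)$ over the counted rounds.

In a counted round, consider the event that the first world of $S$ in $L$ belongs to $V$. It has conditional probability $p(V)$. It implies that $(U,V)\notin\cba L$ and that no later round is live. These events are therefore disjoint, and $\mathbb E[H]\le q$.

If $(U,V)\notin\cba\Delta$, the level of the last live round contains some $x\in V$. If that is a choice round, then $(U,V)\notin\cba L$. If it is forced, then $H\ge\eta(x)+p(x)\ge1/\lambda$. By Markov's inequality, the pair is dropped with probability at most $q+\lambda q$. Summing with weights shows that the expected loss is at most $\rho\cdot\opt$. We permit $G_\Delta$ for exactly the runs that meet this bound. This system is neutral.

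For the definite system, if $\tp_E(W)=W$, then $E=\Tr(W)$ and we return $P$. Otherwise we use the procedure with $\lambda=N-1$. In every round $p$ is supported on at most $N-1$ worlds, so every round is forced. There is a single run, and the bound $q+\lambda q$ improves to $\lambda q$.

(2) Let $t(d+1)\le N$. Choose disjoint sets $X_1,\dots,X_t$ of size $d$, and distinct worlds $z_1,\dots,z_t$ outside them. Let $P$ be the CBA with levels $\{z_1\},X_1,\dots,\{z_t\},X_t$, followed by one level for any remaining worlds. Let $E$ be generated by the pairs $(X_j,\{z_j\})$. Moving one world of each $X_j$ directly in front of $z_j$ gives a CBA containing these pairs. So $E$ is a belief algebra and $\opt\le t$.

For an outcome $G$, the set $Y_j=\tp_G(X_j\cup\{z_j\})$ is a nonempty subset of $X_j$, and $G$ omits $(\{z_j\},\{x\})$ for every $x\in Y_j$. All permutations within the sets $X_j$ are symmetries.

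Take $d=\lceil2\rho\rceil$ and $t=\lfloor N/(d+1)\rfloor$. A loss of at most $\rho t$ allows $Y_j=X_j$ for at most $t/2$ indices. Every other $Y_j$ has at least $d$ images, so $G$ has at least $d^{t/2}$ images. Finally, take $t=1$ and $d=N-1$. A definite neutral system must have $Y_1=X_1$, so its loss is at least $N-1$, while $\opt\le1$.
\end{proof}

\subsection{Discussion}

Our results separate two sources of loss in the framework of \citet{meng25}. The exponential loss in Proposition~\ref{prop:old} comes from adding (RA5) to (RA1)--(RA4). The operator $\star$ avoids it, and so for $N\ge5$ it violates (RA5). The linear factor that remains comes from definiteness and neutrality alone. Agents can avoid it by sharing a convention, such as a fixed numbering of the worlds. Theorem~\ref{thm:main} measures, in bits, the choice that neutral postulates must leave to such a convention.

The bounds concern the worst case of one revision, and say nothing about cumulative loss over a sequence. The outcomes built in Theorems~\ref{thm:upper} and~\ref{thm:weights} satisfy (RA1) and (RA2), but we do not claim (RA3) or (RA4) for them. Like the algorithm of \citet{meng25}, Algorithm~\ref{alg} takes time exponential in $N$.

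\section{Conclusion}

Among neutral rules that accept the evidence, insisting on a single outcome multiplies the number of dropped preferences by $(\log_3 2+o(1))N$ in the worst case, and a greedy operator attains this factor. Substantially smaller factors require many permitted outcomes, in the amounts given by Theorem~\ref{thm:main}.

Two gaps remain. The best definite ratio is known only up to an additive term $O(\sqrt N\log N)$. For the pairwise weighting and $2\le\rho\le N/4$, the logarithm of the least looseness lies between $\Omega((N/\rho)\log\rho)$ and $O((N/\rho)\log N)$, and we do not know its order when $\rho=N^{o(1)}$.

\begin{thebibliography}{99}

\bibitem[Alchourr\'on et~al.(1985)]{agm}
C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50(2):510--530, 1985.

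\bibitem[Alchourr\'on and Makinson(1982)]{am82}
C.~E. Alchourr\'on and D.~Makinson. On the logic of theory change: Contraction functions and their associated revision functions. \emph{Theoria}, 48:14--37, 1982.

\bibitem[Benferhat et~al.(2000)]{benferhat}
S.~Benferhat, S.~Konieczny, O.~Papini, and R.~Pino P\'erez. Iterated revision by epistemic states: Axioms, semantics and syntax. In \emph{ECAI}, 2000.

\bibitem[Bubboloni and Gori(2014)]{bg}
D.~Bubboloni and M.~Gori. Anonymous and neutral majority rules. \emph{Social Choice and Welfare}, 43:377--401, 2014.

\bibitem[Chandler and Booth(2019)]{cb19}
J.~Chandler and R.~Booth. Elementary iterated revision and the Levi identity. arXiv:1907.01224, 2019.

\bibitem[Chandler and Booth(2020)]{cb20}
J.~Chandler and R.~Booth. Revision by conditionals: From hook to arrow. arXiv:2006.15811, 2020.

\bibitem[Dalal(1988)]{dalal}
M.~Dalal. Investigations into a theory of knowledge base revision. In \emph{AAAI}, 1988.

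\bibitem[Darwiche and Pearl(1997)]{dp}
A.~Darwiche and J.~Pearl. On the logic of iterated belief revision. \emph{Artificial Intelligence}, 89:1--29, 1997.

\bibitem[Haret and Wallner(2022)]{hw}
A.~Haret and J.~P. Wallner. An axiomatic approach to revising preferences. In \emph{AAAI}, 2022.

\bibitem[Kleitman and Winston(1982)]{kw}
D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41:167--172, 1982.

\bibitem[Klyachko and Luneva(2021)]{kl}
A.~A. Klyachko and N.~M. Luneva. Invariant systems of representatives, or the cost of symmetry. \emph{Discrete Mathematics}, 344(6):112361, 2021.

\bibitem[Klyachko and Terekhov(2023)]{kt23}
A.~A. Klyachko and M.~S. Terekhov. Invariant systems of weighted representatives. arXiv:2306.11883, 2023.

\bibitem[Klyachko and Terekhov(2026)]{kt26}
A.~A. Klyachko and M.~S. Terekhov. Invariant covers of multipartite hypergraphs. arXiv:2602.10849, 2026.

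\bibitem[Marti(2020)]{marti}
J.~Marti. Conditional logic is complete for convexity in the plane. arXiv:2006.00604, 2020.

\bibitem[Meng et~al.(2015)]{meng15}
H.~Meng, H.~Kou, and S.~Li. Belief revision with general epistemic states. In \emph{AAAI}, 2015.

\bibitem[Meng et~al.(2025)]{meng25}
H.~Meng, Z.~Long, M.~Sioutis, and Z.~Zhou. On definite iterated belief revision with belief algebras. In \emph{IJCAI}, 2025. Extended version: arXiv:2505.06505.

\bibitem[Ozkes and Sanver(2021)]{os}
A.~I. Ozkes and M.~R. Sanver. Anonymous, neutral, and resolute social choice revisited. \emph{Social Choice and Welfare}, 57(1):97--113, 2021.

\bibitem[Pearl(1990)]{pearl}
J.~Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{TARK}, 1990.

\bibitem[Yoshikawa et~al.(2015)]{yhm}
H.~Yoshikawa, H.~Hirai, and K.~Makino. A representation of antimatroids by Horn rules and its application to educational systems. arXiv:1508.05465, 2015.

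\end{thebibliography}

\end{document}
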